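# A Short Proof of the Fundamental Limits of Statistical Watermarking with Fixed and Optimizable Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical watermark couples the output of a large language model (LLM) with randomness known to a detector. He, Liu, Shen, Wang, Mao, and Bu recently determined the smallest Type-II error of such a watermark under a distortion budget and a worst-case Type-I error constraint. They showed that continuous and optimizable common randomness attain the same limit, and they characterized the fixed discrete distributions that attain it. In this paper, we give a short, self-contained proof of these results. The main simplification concerns the characterization, whose original proof combines a flow network, the max-flow/min-cut theorem, and a second coupling for the residual mass. We obtain the whole embedder in one step, by choosing the admissible embedder whose text distribution is closest to the target in Euclidean distance. The argument also applies to common randomness that is not discrete.

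## I. Introduction

Watermarking lets the provider of an LLM recognize text that the model has produced. The sampler consults a random key, and a detector holding the key tests whether a given text depends on it. A useful scheme must rarely flag independent text, whatever its distribution, and must keep the output distribution close to that of the original model. These two requirements limit the detection power.

Huang et al. [2] found the limit for total variation distortion when the key is a freely designed rejection region. He et al. [3] allowed a general distortion measure and optimized the detector together with the embedder. Multi-bit versions are studied in [4], [5] and are not considered here. The work closest to this paper is that of He, Liu, Shen, Wang, Mao, and Bu [1], who also treat a prescribed key distribution. Their main result, summarized in Table I, is a lower bound together with a determination of when it is attained.

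The lower bound and the continuous and optimizable constructions are direct calculations. The difficulty lies in the discrete case [1, Theorem 3], where the atoms of the key distribution cannot be cut to the required sizes. The proof in [1] builds the coupling in three stages. It reserves keys for the likely texts. It then allocates the unlikely texts by constructing a network, bounding its cuts, and invoking max-flow/min-cut. Finally, it computes the residual row and column masses and couples them independently.

We replace these stages by one minimization. Each key is given a list of texts that it may generate, and among the embedders that respect the lists we take one with the least squared error from the target text distribution. If the error were not zero, moving a little mass from one text to another would reduce it.

The ingredients have earlier sources. Lemma 4 below is a fractional form of Hall's theorem [6], known from work of Gale [7], Strassen [8], and Artstein [9]; an inductive proof of the finite case is given in [10]. The principle that a least-squares allocation saturates its level sets appears in work of Fujishige [11] and Hajek [12]; see also [13, Section 2]. Our converse, necessity argument, and explicit formulas are condensed versions of those in [1], which also groups keys by their lists. We prove everything that we use.

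**Table I.** Results of [1] and where they are proved here.

| Setting | Conclusion | In [1] | Here |
|---|---|---|---|
| Any common randomness | Lower bound | Lemma 1 | Lemma 1 |
| Fixed continuous, or suitable uniform | Attained by a deterministic detector | Theorems 2, 4 | Theorem 2 |
| Fixed discrete | Necessary and sufficient conditions | Theorem 3 | Theorem 3 |
| Optimizable | Attained by a model-agnostic deterministic detector | Theorems 5, 6 | Theorem 5 |

Our contributions are the following.

- We prove the characterization in [1, Theorem 3], including its prescribed detector, by a single least-squares step. No flow, matching, or duality theorem is invoked, and no residual coupling is needed.
- The same proof covers every key distribution, whether discrete, continuous, or mixed. It also decides when a deterministic detector suffices.
- We obtain the continuous, uniform, and optimizable constructions from one two-line verification.

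## II. Problem Formulation

### A. Notation

Let $\mathcal X=\mathcal V^T$ be the finite set of token sequences of length $T$. We write $x$ for a whole text and $\zeta$ for the whole common random sequence, which we call the *key*. The key has distribution $\mu$ on a measurable space $\mathcal Z$, and $\mathbb E$ denotes expectation under $\mu$. Sets of keys and functions of the key are assumed measurable.

We write $(a)_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$, and we read $0/0$ as $0$. The indicator of a set $B$ is $\mathbf 1_B$.

### B. Statistical Watermarking for LLMs

*a) Watermark embedding.* An *embedder* is a family of functions $f_x:\mathcal Z\to[0,1]$ with $\sum_x f_x=1$. Given the key $\zeta$, it outputs $x$ with probability $f_x(\zeta)$. Its *text distribution* is
$$P(x)=\mathbb E[f_x].$$
Every coupling of $P$ and $\mu$ has this form, and it is enough to specify $f$ outside a null set. The embedder is *$\epsilon$-distorted* if $\mathsf D(P,Q)\le\epsilon$, where $Q$ is the distribution of the original LLM, $\mathsf D$ is any distortion measure, and $\epsilon\ge0$.

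*b) Watermark detection.* A *detector* is a family of functions $\gamma_x:\mathcal Z\to[0,1]$. It declares $x$ watermarked with probability $\gamma_x(\zeta)$, and it is *deterministic* if its values lie in $\{0,1\}$. Under the null hypothesis, the text is independent of the key and has an arbitrary distribution. A point mass is the worst case, so the worst-case Type-I error and the Type-II error are
$$\beta_0=\max_x\mathbb E[\gamma_x],\qquad \beta_1=1-\sum_x\mathbb E[f_x\gamma_x].$$

*c) Optimization problem.* Fix $\alpha\in[0,1]$. Let $\beta^*_{\rm fix}(\mu)$ be the infimum of $\beta_1$ over $\epsilon$-distorted schemes $(f,\gamma)$ with $\beta_0\le\alpha$. Let $\beta^*_{\rm opt}$ be the infimum when $\mu$ may also be chosen. For a text distribution $P$, put
$$m(x)=P(x)\wedge\alpha,\qquad F(P)=\sum_x(P(x)-\alpha)_+=1-\sum_x m(x),$$
and define
$$\beta^*=\inf_{P:\ \mathsf D(P,Q)\le\epsilon}F(P).$$

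**Definition 1 (Tight scheme).** A scheme is *tight for $P$* if it has text distribution $P$, $\beta_0\le\alpha$, and $\beta_1=F(P)$.

Our theorems hold for every $P$. The statements in [1] are recovered by taking $P$ to be a minimizer $P^*$ in the definition of $\beta^*$.

## III. Optimal Watermarking with Fixed Common Randomness

We begin with the converse and its equality case, and then determine which key distributions admit a tight scheme.

**Lemma 1 (Lower bound on the Type-II error).** *A scheme with text distribution $P$ and $\beta_0\le\alpha$ has $\beta_1\ge F(P)$. It is tight if and only if*
$$\mathbb E[f_x\gamma_x]=m(x)\quad\text{for all }x.\tag{1}$$
*In particular, $\beta^*_{\rm fix}(\mu)\ge\beta^*_{\rm opt}\ge\beta^*$. When $\mathsf D$ is the total variation distance,*
$$\beta^*=\Big(\sum_x(Q(x)-\alpha)_+-\Big(\epsilon\wedge\sum_x(\alpha-Q(x))_+\Big)\Big)_+.\tag{2}$$

Appendix A contains the proof.

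### A. Continuous Common Randomness

Condition (1) is easy to meet when each text can be given its own set of keys of mass exactly $m(x)$.

**Theorem 2 (Continuous or uniform common randomness: an explicit tight scheme).** *Let $B_x\subseteq\mathcal Z$, $x\in\mathcal X$, be disjoint sets with $\mu(B_x)=m(x)$, and let $B_0$ be the complement of their union. Then*
$$\gamma_x=\mathbf 1_{B_x},\qquad f_x=\mathbf 1_{B_x}+\frac{P(x)-m(x)}{\mu(B_0)}\,\mathbf 1_{B_0}\tag{3}$$
*is tight for $P$. Such sets exist if $\mu$ is nonatomic, or if $\mu$ is uniform on $K$ points and every $Km(x)$ is an integer. In particular, $\beta^*_{\rm fix}(\mu)=\beta^*$ for every nonatomic $\mu$.*

The proof is in Appendix B. In the uniform case, $K$ is the common denominator in [1, Assumption 1].

### B. Discrete and General Common Randomness

When $\mu$ has atoms, the sets $B_x$ may not exist. Call a text *heavy* if $P(x)\ge\alpha$ and *light* otherwise. Let $\mathcal H$ and $\mathcal L$ be the sets of heavy and light texts. For discrete $\mu$, the equivalence and the detector below are those of [1, Theorem 3].

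**Theorem 3 (Arbitrary fixed common randomness: necessary and sufficient conditions).** *Let $\mu$ be any key distribution. A tight scheme for $P$ exists if and only if there are*

1. *disjoint sets $E_x\subseteq\mathcal Z$, $x\in\mathcal H$, with $\alpha\le\mu(E_x)\le P(x)$, and*
2. *sets $S_x\subseteq\mathcal R:=\mathcal Z\setminus\bigcup_{y\in\mathcal H}E_y$, $x\in\mathcal L$, with $\mu(S_x)\le\alpha$ and*
$$P(A)\le\mu\Big(\bigcup_{x\in A}S_x\Big)\quad\text{for all }A\subseteq\mathcal L.$$

*Given any such sets, there is a tight scheme with the detector*
$$\gamma_x=\frac{\alpha}{\mu(E_x)}\mathbf 1_{E_x}\quad(x\in\mathcal H),\qquad \gamma_x=\mathbf 1_{S_x}\quad(x\in\mathcal L).\tag{4}$$
*A tight scheme with a deterministic detector exists if and only if the sets can be chosen with $\mu(E_x)=\alpha$ for all $x\in\mathcal H$.*

The embedder comes from the following lemma, applied once to the heavy and light texts together.

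**Lemma 4 (Embedding with prescribed supports).** *Suppose that sets $N_x\subseteq\mathcal Z$, $x\in\mathcal X$, satisfy*
$$P(A)\le\mu\Big(\bigcup_{x\in A}N_x\Big)\quad\text{for all }A\subseteq\mathcal X.\tag{5}$$
*Then there is an embedder with text distribution $P$ such that each $f_x$ vanishes almost everywhere outside $N_x$.*

Both statements are proved in Appendix C.

As an example, take $\mathcal X=\{a,b,c\}$, $P=(\frac12,\frac14,\frac14)$, $\alpha=0.3$, and five keys of masses $(0.4,0.2,0.2,0.1,0.1)$. The conditions hold with $E_a=\{1\}$, $S_b=\{2,4\}$, and $S_c=\{3,4\}$. The embedder outputs $a$ on keys 1 and 5, $b$ on key 2, and $c$ on key 3. On key 4 it tosses a fair coin between $b$ and $c$. The detector (4) accepts $a$ on key 1 with probability $3/4$ and never misses $b$ or $c$. Hence $\beta_1=0.4/4+0.1=0.2=F(P)$.

### C. Discussions

**(i) Why one step suffices.** A light text must always be detected, so it may be generated only on $S_x$. A heavy text must be generated on all of $E_x$, and the location of its remaining mass does not matter. The second requirement can be restated as a prohibition: no other text may be generated on $E_x$. Both requirements are then support constraints, and Lemma 4 imposes them simultaneously.

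**(ii) A Hall-type argument is unavoidable.** If $\alpha=1$ and $P$ is not a point mass, every text is light. The assertion that (4) belongs to a tight scheme is then exactly Lemma 4 with $N_x=S_x$. Every proof of the full theorem therefore proves a fractional Hall theorem. Our proof of sufficiency adds only a choice of the sets $N_x$ and a check of (1).

## IV. Optimal Watermarking with Optimizable Common Randomness

In Theorem 2 the sets $B_x$ are fitted to a given $\mu$. When $\mu$ can be designed, we may fix the sets first and fit $\mu$ to them.

**Theorem 5 (Optimizable common randomness: a model-agnostic optimal detector).** *Let $g:\mathcal Z\to\mathcal X\cup\{s_0\}$ be surjective, where $s_0\notin\mathcal X$, and put $B_x=g^{-1}(x)$. For every $P$ there is a key distribution $\mu$ with $\mu(B_x)=m(x)$ for all $x$. For each such $\mu$, the scheme (3) is tight for $P$. Hence $\beta^*_{\rm opt}=\beta^*$, even if the detector is fixed to be $\gamma_x(\zeta)=\mathbf 1\{g(\zeta)=x\}$.*

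The proof is in Appendix B. We make two remarks.

**(i) The optimal coupling.** The joint distribution puts mass $m(x)$ on $\{x\}\times g^{-1}(x)$, mass $(P(x)-\alpha)_+$ on $\{x\}\times g^{-1}(s_0)$, and no mass elsewhere. These are the couplings of [1, Theorem 6]. Taking $g$ to be the identity gives the scheme of [2, Theorem 3.2].

**(ii) The class of detectors.** We read [1, Theorem 6] as its proof does, namely as saying that every detector of this form is optimal. Other optimal detectors can exist. For four equally likely texts $1,\dots,4$ and $\alpha=1/2$, let the key be the parity of the text. Accepting both texts of that parity gives $\beta_0=\alpha$ and $\beta_1=0$.

## V. Conclusion and Future Work

The limits established in [1] follow from one pointwise inequality, its equality case, and a least-squares choice of embedder. The argument needs no assumption on the key distribution.

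When the conditions of Theorem 3 fail, the theorem does not give the optimal error, and useful estimates of the gap would be of interest. It would also be worth examining whether the same minimization shortens the multi-bit constructions of [5].

## Appendix

### A. Proof of Lemma 1

Since $f_x\gamma_x\le f_x\wedge\gamma_x$, we have $\mathbb E[f_x\gamma_x]\le P(x)\wedge\alpha=m(x)$. Summing over $x$ gives the bound and the equality condition (1).

For (2), put $u=\sum_x(Q(x)-\alpha)_+$, $v=\sum_x(\alpha-Q(x))_+$, and $\delta=\min\{u,v,\epsilon\}$. We must show that $\beta^*=u-\delta$. Every $P$ within total variation distance $\epsilon$ of $Q$ satisfies
$$F(P)\ge0,\qquad F(P)\ge\sum_x(P(x)-\alpha)=u-v,\qquad F(P)\ge u-\sum_x(Q(x)-P(x))_+\ge u-\epsilon.$$
Thus $F(P)\ge u-\delta$. Conversely, set
$$P=Q-\frac{\delta}{u}(Q-\alpha)_++\frac{\delta}{v}(\alpha-Q)_+.$$
This moves total mass $\delta$ from the coordinates above $\alpha$ to those below, and no coordinate crosses $\alpha$. So $P$ is a distribution at distance $\delta\le\epsilon$ from $Q$, with $F(P)=u-\delta$. ∎

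### B. Proofs of Theorems 2 and 5

**The scheme (3).** Since $\sum_x(P(x)-m(x))=\mu(B_0)$, the functions $f_x$ sum to one almost everywhere. Also $\mathbb E[f_x]=P(x)$ and $\mathbb E[f_x\gamma_x]=\mathbb E[\gamma_x]=m(x)\le\alpha$, so the scheme is tight by (1).

It remains to arrange that $\mu(B_x)=m(x)$. In each case we use $\sum_x m(x)\le1$.

**Optimizable key.** Put mass $m(x)$ on a point of $g^{-1}(x)$, and the remaining mass on a point of $g^{-1}(s_0)$.

**Uniform key.** Take disjoint sets of sizes $Km(x)$.

**Nonatomic key.** Cut out the sets one after another. This is possible by Sierpiński's theorem [14] that a set $C$ has a subset of any mass $t\in[0,\mu(C)]$. We recall the standard proof.

Choose disjoint sets $D_1,D_2,\ldots\subseteq C$ in turn, keeping their total mass at most $t$, with each $\mu(D_k)$ at least half the supremum over the available choices. Suppose their union $D$ has mass less than $t$. Repeatedly split $C\setminus D$ into two parts of positive mass and keep the smaller. This gives $G\subseteq C\setminus D$ with $0<\mu(G)\le t-\mu(D)$. The set $G$ was available at every step, so $\mu(D_k)\ge\mu(G)/2$ for all $k$, which is impossible.

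**The optimal values.** In the nonatomic and optimizable cases there is a tight scheme for every $P$. Taking the infimum over $P$ with $\mathsf D(P,Q)\le\epsilon$ and applying Lemma 1 gives the value $\beta^*$. ∎

### C. Proofs of Lemma 4 and Theorem 3

**Proof of Lemma 4.** The sets $N_x$ cut $\mathcal Z$ into finitely many cells; ignore those of measure zero. By (5) with $A=\mathcal X$, each remaining cell lies in some $N_x$. Divide the mass of each cell $C$ among the texts $x$ with $C\subseteq N_x$, and let $d(x)$ be $P(x)$ minus the total mass that $x$ receives. The possible divisions form a finite product of simplices, so we may choose one that minimizes $\sum_x d(x)^2$.

Let $A=\{x:d(x)>0\}$. Suppose a cell contained in $N_x$, with $x\in A$, gives positive mass to some $y\notin A$. Moving a small amount $t>0$ of this mass from $y$ to $x$ changes the objective by
$$-2t\big(d(x)-d(y)\big)+2t^2<0,$$
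which contradicts minimality. Thus $A$ receives all the mass of $\bigcup_{x\in A}N_x$, and (5) gives $\sum_{x\in A}d(x)\le0$. Hence $A$ is empty. Since $\sum_x d(x)=0$, it follows that $d=0$. On each cell, let $f_x$ be the fraction of its mass given to $x$. ∎

**Proof of Theorem 3.**

*Sufficiency.* Put
$$N_x=E_x\cup\mathcal R\quad(x\in\mathcal H),\qquad N_x=S_x\quad(x\in\mathcal L).$$
For $A\subseteq\mathcal L$, inequality (5) is assumed. If $A$ contains a heavy text, then $\bigcup_{x\in A}N_x$ omits only the sets $E_y$ with $y\in\mathcal H\setminus A$. Its mass is therefore at least $1-P(\mathcal H\setminus A)\ge P(A)$. So Lemma 4 gives an embedder $f$ with text distribution $P$. Pair it with the detector (4).

- If $x$ is heavy, no $N_y$ with $y\ne x$ meets $E_x$, so $f_x=1$ almost everywhere on $E_x$. Hence $\mathbb E[f_x\gamma_x]=\mathbb E[\gamma_x]=\alpha$.
- If $x$ is light, $f_x$ vanishes almost everywhere outside $S_x$. Hence $\mathbb E[f_x\gamma_x]=P(x)$, while $\mathbb E[\gamma_x]=\mu(S_x)\le\alpha$.

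The scheme is tight by (1). Its detector is deterministic if every $\mu(E_x)$ equals $\alpha$.

*Necessity.* Given a tight scheme, put
$$E_x=\{f_x=1,\ \gamma_x>0\}\quad(x\in\mathcal H),\qquad S_x=\{f_x>0\}\quad(x\in\mathcal L).$$
Because $\sum_x f_x=1$, each $E_x$ is disjoint from all the other sets. Moreover, $\mu(E_x)\le\mathbb E[f_x]=P(x)$, and for $A\subseteq\mathcal L$,
$$P(A)=\mathbb E\Big[\sum_{x\in A}f_x\Big]\le\mu\Big(\bigcup_{x\in A}S_x\Big).$$
The two bounds involving $\alpha$ follow from (1).

- If $x$ is heavy, then $\mathbb E[(1-f_x)\gamma_x]=\mathbb E[\gamma_x]-\alpha\le0$, so $\gamma_x$ vanishes almost everywhere outside $E_x$. Hence $\alpha=\mathbb E[f_x\gamma_x]\le\mu(E_x)$, with equality if $\gamma$ is deterministic.
- If $x$ is light, then $\mathbb E[f_x(1-\gamma_x)]=0$, so $\gamma_x=1$ almost everywhere on $S_x$. Hence $\mu(S_x)\le\mathbb E[\gamma_x]\le\alpha$. ∎
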